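# The Regret Price of Error Certificates in Approximate Inference with Matérn Log-Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oliveira, Ott and Ramos (2021) approximate a posterior from noisy log-likelihood evaluations with two guarantees: a bound on the cumulative Kullback-Leibler (KL) regret, and a computable bound on the KL error, which we call a certificate. We determine how small a certificate can be for a given regret. Assume Gaussian noise, a log-likelihood in a fixed ball of the Matérn-$\nu$ space in $d$ dimensions, and a regular prior, such as a Gaussian. After $T$ rounds with regret at most $R$, the smallest valid certificate is, up to constant factors,

$$\min\left\{T^{-\frac{4\nu+2d}{4\nu+3d}},\ \frac{\log^2T}{R}\right\}+\frac{\log T}{T}.$$

The lower bound holds for every adaptive algorithm, at every log-likelihood in the interior of the ball. Conversely, any candidate with a bounded log-density ratio to the prior can be certified to within a constant factor of its true error plus this quantity, at an extra regret of $R$. Regret thus brings no benefit below an explicit threshold, while certificates of the best order require regret of order $T\log T$.

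## 1 INTRODUCTION

A user of approximate inference needs to know when an approximation is good enough. The KL-UCB algorithm of Oliveira et al. (2021) supplies this information. At each round it proposes a distribution $q_t$, evaluates a noisy log-likelihood at samples from $q_t$, and incurs as regret the KL divergence from $q_t$ to the posterior. Their Theorem 2 bounds the cumulative regret. Their Corollary 1 bounds the current error by $2\beta_t\mathbb E[\sigma_t]$, the average width of a Gaussian process (GP) confidence band. This bound can be computed from the data, but it never decays faster than $t^{-1/2}$.

This paper asks how far the second guarantee can be improved while keeping the first. The two goals conflict. Low regret requires the evaluations to be spread out like the posterior. Small errors, however, are easiest to detect by evaluating a few random locations many times.

For Matérn kernels, under the assumptions of Section 3, we solve this trade-off up to constants. With $\alpha=(4\nu+2d)/(4\nu+3d)$, there are three regimes:

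| Regret budget $R$ | Order of the smallest valid certificate |
|---|---|
| $R\le T^\alpha\log^2T$ | $T^{-\alpha}$ |
| $T^\alpha\log^2T\le R\le T\log T$ | $(\log^2T)/R$ |
| $R\ge T\log T$ | $(\log T)/T$ |

The lower bound applies even when the approximation is exactly right. The upper bound in the last two regimes comes from a simple procedure based on two random walks. If points can be queried directly, this procedure needs no smoothness, only a bounded log-likelihood and a bounded log-density ratio.

## 2 RELATED WORK

The regret of Oliveira et al. (2021) is also that of a KL-regularised bandit. Zhao et al. (2025) and Pedramfar and Ravanbakhsh (2026) bound the error of optimistic sampling by squared confidence widths, which improves on the first-order bound above. Ji et al. (2026) give regret lower bounds for finitely many arms. These works do not ask how small a valid error bound can be. Huggins et al. (2020) derive computable error bounds for variational inference from exact density evaluations.

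In regression with a regular or independently sampled design, the size of an honest confidence ball is limited by the minimax testing rate (Li, 1989; Ingster and Suslina, 2003; Robins and van der Vaart, 2006). The exponent $\alpha$, the quadratic statistic of Section 5.1 and the reduction from confidence statements to testing all come from that literature. Our contribution is to find the regret at which an adaptive design escapes this limit, and the exact order beyond it.

Adaptive sampling is known to help in detecting sparse signals (Castro, 2014) and finding biased coins (Chandrasekaran and Karp, 2014; Jamieson et al., 2016). We take from the coin problem the idea of abandoning a location once a random walk falls. Saad et al. (2023) compare two finite vectors at a cost governed by their squared distance, up to logarithmic factors. Here the logarithms are determined, and concentrated sampling is charged for. Simchi-Levi and Wang (2023) study a related trade-off between regret and estimation in finite bandits.

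## 3 PROBLEM FORMULATION

Let $p$ be a prior density on $\Theta\subseteq\mathbb R^d$. For a bounded function $f$, write $p_f:=pe^f/\mathbb E_p[e^f]$. The posterior for the log-likelihood $\ell$ is $p_\ell$.

**Regularity assumptions:** The prior satisfies $p(\theta)\le Ce^{-c\|\theta\|}$ and is bounded away from zero on some cube in $\Theta$. Gaussian priors and uniform priors on boxes qualify. The kernel $k$ is Matérn with smoothness $\nu>0$ and $k(\theta,\theta)=1$. The log-likelihood lies in its reproducing kernel Hilbert space $\mathcal H_k$, with $\|\ell\|_k\le b$ for a known $b$. In particular, $|\ell|\le b$.

**Likelihood estimates:** At each round $t\le T$, the algorithm chooses a probability measure $q_t$, using past data and its own randomness. It receives $S$ independent points $\theta\sim q_t$. Each comes with a value $z=\ell(\theta)+\epsilon$, where the noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent and $\sigma>0$.

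**Regret:** The cumulative regret is $R_T:=\sum_{t\le T}\mathbb D_{\rm KL}(q_t\|p_\ell)$. Point masses are allowed, at infinite regret.

**Certificates:** After round $T$, the algorithm outputs a distribution $\hat q$ and a number $\hat D\in[0,\infty]$. Fix $\delta\in(0,1/10]$. The algorithm is *valid* if

$$\mathbb P_\ell\big(\mathbb D_{\rm KL}(\hat q\|p_\ell)\le\hat D\big)\ge1-\delta\qquad\text{whenever }\|\ell\|_k\le b.$$

**Notation:** Set $s:=\nu+d/2$ and $\alpha:=4s/(4s+d)$. For $R\in[0,\infty]$, define

$$\Psi(T,R):=\min\left\{T^{-\alpha},\frac{\log^2T}{R}\right\}+\frac{\log T}{T}.\tag{1}$$

Positive constants $c,C$, those implicit in $\asymp$, and the threshold in "for large $T$" may depend on $k,p,d,b,\sigma,S,\delta$ and on the bounds $b_0,B$ below. They never depend on $T$, $R$, $\ell$ or the algorithm.

## 4 BACKGROUND

We collect the standard facts used in the proofs.

### 4.1 MATÉRN SPACES

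The space $\mathcal H_k$ consists of the restrictions to $\Theta$ of functions in the Sobolev space $H^s(\mathbb R^d)$. Its norm is equivalent to the smallest Sobolev norm of an extension (Wendland, 2005, Chapter 10). Since $s>d/2$, its unit ball is uniformly Hölder continuous.

For each integer $m\ge0$, some linear space of dimension at most $m$ approximates every $u\in H^s(\mathbb R^d)$ in $L^2([0,1]^d)$ with error at most

$$C(1+m)^{-s/d}\|u\|_{H^s}.\tag{2}$$

This follows by multiplying $u$ by a smooth cut-off and truncating its Fourier series.

### 4.2 RANDOM WALKS AND MARTINGALES

Let $u_r(x)$ be the probability that a random walk from zero with $\mathcal N(x,1)$ increments is positive at steps $1,\dots,r$, and set $u_0:=1$. The Sparre Andersen identity (Feller, 1971, Section XII.7) states that

$$\sum_{r\ge0}u_r(x)y^r=\exp\sum_{j\ge1}\frac{y^j}{j}\Phi(x\sqrt j),\qquad0\le y<1,\tag{3}$$

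where $\Phi$ is the standard normal distribution function.

Let $X$ be a continuous martingale with $X_0=0$ and quadratic variation $A$. The Burkholder-Davis-Gundy (BDG) inequality gives $\mathbb E[X_\tau^{2r}]\le C_r\mathbb E[A_\tau^r]$ for bounded stopping times $\tau$ and integers $r\ge1$ (Revuz and Yor, 1999, Chapter IV).

### 4.3 INFORMATION INEQUALITIES

The Hellinger distance satisfies $\mathbb H^2(q,q'):=\int(\sqrt q-\sqrt{q'})^2\le\mathbb D_{\rm KL}(q\|q')$. The Donsker-Varadhan inequality states that $\mathbb E_P[Z]\le\mathbb D_{\rm KL}(P\|Q)+\log\mathbb E_Q[e^Z]$.

In $N$ independent draws from a finite distribution $(w_j)$, a given count vector $(n_j)$ has probability at most $\exp(-\sum_jn_j\log\frac{n_j}{Nw_j})$ (Cover and Thomas, 2006, Section 11.1).

## 5 CERTIFYING A POSTERIOR APPROXIMATION

Suppose that an inference method has produced a candidate $q=p_f$ with $|f|\le B$. Write

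$$g:=\ell-f,\qquad D:=\mathbb D_{\rm KL}(q\|p_\ell),\qquad V:=\operatorname{Var}_q(g).$$

Lemma 1 in the appendix shows that $D\asymp V$, so it suffices to estimate $V$. We give two ways of doing so.

### 5.1 SAMPLING FROM THE CANDIDATE

Play $q$ at every round, keep one observation $(\theta_t,z_t)$ per round, and set $y_t:=z_t-f(\theta_t)$. Let $\Pi(\theta,\theta')$ be the kernel of the orthogonal projection onto a finite-dimensional space of centred functions in $L^2(q)$, specified in Appendix A.4. Report

$$\hat D:=C\big(\max\{U,0\}+T^{-\alpha}\big),\qquad U:=\frac1{T(T-1)}\sum_{t\ne t'}y_ty_{t'}\Pi(\theta_t,\theta_{t'}).\tag{4}$$

This incurs no regret beyond that of the candidate itself.

### 5.2 REPEATED EVALUATION VIA TWO RANDOM WALKS

Repeated noisy values of $g(\theta)-g(\theta')$ define a random walk. If its drift is small and positive, the probability that it stays positive for ever is of the order of the drift. Two independent walks therefore both survive with probability of the order of the squared drift, whose mean is of order $V$.

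Requiring two survivals also makes failed trials cheap. At zero drift, both walks last $r$ steps with probability of order $1/r$, so a trial capped at $n$ steps costs only $O(\log n)$ on average.

> **Algorithm 1: Two-walk certificate** (budget of $N$ point evaluations)
>
> Set $n:=\lfloor cN/\log N\rfloor$. For trials $J=1,2,\dots$:
>
> 1. Draw anchors $\theta,\theta'\sim q$ independently.
> 2. Start two walks at zero and advance them together. Each increment is $(z-f(\theta))-(z'-f(\theta'))$, where $z,z'$ are fresh evaluations at $\theta,\theta'$.
> 3. End the trial as soon as a step leaves either walk non-positive.
> 4. If both walks survive $n$ steps, return $\hat D:=C/J$.
>
> If the budget runs out, return $\hat D:=\infty$.

To obtain finite regret, we replace each point evaluation by a sample from a tiny cell around the anchor. This costs $O(\log T)$ regret per evaluation, which accounts for the second logarithm in Equation 1.

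## 6 THEORETICAL RESULTS

We begin with the lower bound. Full proofs are in the appendix.

**Theorem 1.** *Under the assumptions of Section 3, fix $b_0<b$. For large $T$, every valid algorithm, every $\ell_0$ with $\|\ell_0\|_k\le b_0$ and every $R\in[0,\infty]$,*

$$\mathbb P_{\ell_0}\big(R_T\le R\ \text{ and }\ \hat D<c\,\Psi(T,R)\big)\le3\delta.$$

*Proof sketch.* We perturb $\ell_0$ by bumps with random signs. The total energy is fixed, while the sparsity ranges over order $\log T$ scales. Evaluations spread like the posterior detect none of these perturbations. A heavily sampled cell is used efficiently at only a bounded number of scales, and each of its evaluations costs order $\log T$ regret. □

The next result needs neither a kernel nor any condition on the prior.

**Theorem 2.** *Let $(\Theta,p)$ be any probability space, and let $|\ell|\le b$ and $|f|\le B$. For large $N$, Algorithm 1 with $N$ point evaluations and $\mathcal N(0,\sigma^2)$ noise satisfies, with probability at least $1-\delta$,*

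$$D\le\hat D\le C\left(D+\frac{\log N}{N}\right).$$

*The constants depend only on $b,B,\sigma$ and $\delta$.*

*Proof sketch.* A trial succeeds with probability of order $V+1/n$, which $1/J$ estimates. The expected cost of the first success is $O(n\log n)$, whatever the value of $V$. □

By Theorem 1 with $R=\infty$, this logarithm cannot be removed, even under Matérn smoothness of arbitrarily high order. Combining the two procedures matches Theorem 1 at every budget.

**Theorem 3.** *Under the assumptions of Section 3, let $q=p_f$ with $|f|\le B$. For large $T$ and every $R\in[0,\infty]$, there is an algorithm with output $\hat q=q$ such that, for all $\|\ell\|_k\le b$, we have $R_T\le TD+R$ and*

$$\mathbb P_\ell\big(D\le\hat D\le C(D+\Psi(T,R))\big)\ge1-\delta.$$

The candidate need not be supplied in advance.

**Corollary 1.** *Under the same assumptions, let $\mathcal F\subset\mathcal H_k$ be a finite-dimensional subspace. For large $T$ and every $R$, there is an algorithm, valid over the whole ball, such that for all $\ell\in\mathcal F$ with $\|\ell\|_k\le b$,*

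$$\mathbb P_\ell\big(R_T\le R+C\log T\ \text{ and }\ \hat D\le C\,\Psi(T,R)\big)\ge1-2\delta.$$

*For these $\ell$, its output has expected KL error at most $C/T$. The constants may also depend on $\mathcal F$.*

Since $\Psi(T,R+C\log T)\asymp\Psi(T,R)$, Theorem 1 is sharp up to constants.

### 6.1 CONNECTION WITH OTHER APPROACHES

**Comparison with KL-UCB:** With GP noise parameter $\eta$, the predictive variance after $ST$ evaluations is at least $\eta/(\eta+ST)$, and $\beta_T\ge b$. For fixed $\eta$, the certificate of Oliveira et al. (2021) is therefore at least of order $T^{-1/2}$.

On a cube, their regret bound is $T^{1/2+d/(2\nu+d)}$ up to logarithms. When $\nu\ge d$, this exponent is at most $5/6$, whereas $\alpha\ge6/7$. In this range, no algorithm that meets their regret guarantee can certify below order $T^{-\alpha}$.

**Accuracy and certified accuracy:** With $R=0$, the algorithm of Corollary 1 has logarithmic regret and error $O(1/T)$ on $\mathcal F$. Yet no valid algorithm with such regret can report less than order $T^{-\alpha}$. Reporting $O((\log T)/T)$ requires regret $\Omega(T\log T)$, so no no-regret algorithm gives certificates of the best order.

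### 6.2 LIMITATIONS

The results are sharp in $T$ and $R$ only. The constants are not optimised, and those in the upper bounds grow exponentially with $b+B$. We assume exact sampling from the proposed distributions and do not count computation. Theorem 2 applies to the squared-exponential kernel, but the proof of Theorem 1 does not, because it uses compactly supported bumps.

## 7 CONCLUSION

For Matérn log-likelihoods with Gaussian noise, Equation 1 gives the smallest KL error that can be certified within a regret budget. Sampling from the approximation is optimal up to regret $T^\alpha\log^2T$, and repeated evaluation is optimal beyond it. The corresponding trade-off for analytic kernels and the optimal dependence on $b$ remain open.

## References

R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20(4), 2014.

K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In *COLT*, 2014.

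T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

J. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Validated variational inference via practical posterior error bounds. In *AISTATS*, 2020.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. In *NeurIPS*, 2016.

K. Ji, Q. Zhao, H. Zhao, Q. Di, and Q. Gu. Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155, 2026.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17(3), 1989.

R. Oliveira, L. Ott, and F. Ramos. No-regret approximate inference via Bayesian optimisation. In *UAI*, 2021.

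M. Pedramfar and S. Ravanbakhsh. The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1), 2006.

E. M. Saad, N. Verzelen, and A. Carpentier. Active ranking of experts based on their performances in many tasks. In *ICML*, 2023.

D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. In *AISTATS*, 2023.

H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

H. Zhao, C. Ye, W. Xiong, Q. Gu, and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In *ICML*, 2025.

# APPENDIX

## A PROOFS

### A.1 AUXILIARY RESULTS

**Lemma 1.** *Let $|\ell|\le b$, $|f|\le B$ and $V=\operatorname{Var}_{p_f}(\ell-f)$. Then $\mathbb D_{\rm KL}(p_f\|p_\ell)\asymp V$ and $\mathbb H^2(p_f,p_\ell)\ge cV$, with constants depending only on $b+B$.*

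*Proof.* Put $x:=\ell-f-\mathbb E_{p_f}[\ell-f]$, so that $|x|\le2(b+B)$. The divergence equals $\log(1+\mathbb E_{p_f}[e^x-1-x])$. On bounded ranges, $e^x-1-x\asymp x^2$, and $\log(1+y)\asymp y$ for $y\ge0$. This proves the first claim.

The function $v:=\log(p_\ell/p_f)$ is bounded by $2(b+B)$ and differs from $x$ by a constant. Hence $\mathbb H^2=\mathbb E_{p_f}[(e^{v/2}-1)^2]\ge c\,\mathbb E_{p_f}[v^2]\ge cV$. □

**Lemma 2.** *For $r\ge1$ and all $x$, $u_r(x)\le C(x_++r^{-1/2})$. For $0\le x\le x_0$, $u_r(x)\ge c(x+r^{-1/2})$, where $c$ depends on $x_0$.*

*Proof.* The function $u_r(x)$ is non-decreasing in $x$ and non-increasing in $r$. At $x=0$, the right side of Equation 3 is $(1-y)^{-1/2}$, so $u_r(0)=\binom{2r}{r}4^{-r}\asymp r^{-1/2}$. It remains to treat $x>0$.

If $W_i$ denotes the walk, then $e^{-2xW_i}$ is a positive martingale. From a position above $1$, the walk thus ever becomes non-positive with probability at most $e^{-2x}$. Hence $u_r(x)\ge\Phi(-1)(1-e^{-2x})\ge cx$. Together with $u_r(x)\ge u_r(0)$, this gives the lower bound.

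For the upper bound, take $y=e^{-1/r}$ in Equation 3. Using $\Phi(v)\le\frac12+v/\sqrt{2\pi}$ for $v\ge0$ and $\sum_jy^j/\sqrt j\le\sqrt{\pi r}$, we get

$$r\,u_r(x)/e\le(1-y)^{-1/2}e^{x\sqrt r}\le\sqrt{2r}\,e^{x\sqrt r}.$$

So $u_r(x)\le Cr^{-1/2}$ when $r\le x^{-2}$. If $r>x^{-2}$ and $x\le1$, then $u_r(x)\le u_{\lfloor x^{-2}\rfloor}(x)\le Cx$. For $x>1$ the bound is trivial. □

The next lemma bounds the evidence that one adaptively sampled cell can provide.

**Lemma 3.** *Let $(X_t)_{t\le N}$ be a continuous martingale with $X_0=0$ and quadratic variation $A$. Put $W_t:=e^{-A_t/2}\cosh X_t$ and $Y:=\min\{A_N,1\}$. For $0<\pi\le1/2$,*

$$\mathbb E\big[-\log(1+\pi(W_N-1))\big]\le C\,\mathbb E[\pi^2Y^2+\pi Y^3].$$

*Proof.* Let $\tau$ be the first time at which $|X|=1$ or $A=1$, capped at $N$. Then $A_\tau\le Y$. The process $W$ is the average of the stochastic exponentials of $X$ and $-X$, and it is bounded up to $\tau$. Hence $\mathbb E[W_\tau]=1$.

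Since $|W_\tau-1|\le A_\tau+X_\tau^2$, the BDG inequality yields

$$\mathbb E[(W_\tau-1)^2]\le C\,\mathbb E[Y^2],\qquad\mathbb P(\tau<N)\le\mathbb E[A_\tau^3+X_\tau^6]\le C\,\mathbb E[Y^3].$$

Write $F(w):=-\log(1+\pi(w-1))$. We have $F(W_N)\le-\log(1-\pi)\le2\pi$, and $F(W_\tau)\ge-\pi$ because $W_\tau\le2$. Using $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$,

$$F(W_N)\le F(W_\tau)+3\pi\mathbf 1\{\tau<N\}\le-\pi(W_\tau-1)+\pi^2(W_\tau-1)^2+3\pi\mathbf 1\{\tau<N\}.$$

Taking expectations proves the lemma. □

The last lemma shows that oversampling a cell costs regret.

**Lemma 4.** *Partition $\Theta$ into cells $0,\dots,M$ with posterior masses $w_j$. Let $n_j$ be the number of the $N=ST$ evaluations that fall in cell $j$. If $\mathbb E[R_T]\le R<\infty$, then*

$$\mathbb E\sum_jn_j\log_+\frac{n_j}{eNw_j}\le SR+(M+1)\log(N+1).$$

*Proof.* Cells with $w_j=0$ are almost surely never visited and can be omitted. Let $P$ be the law of the interaction. Let $Q$ be its law when all points are drawn from $p_\ell$ instead of $q_t$, with everything else unchanged. The chain rule gives $\mathbb D_{\rm KL}(P\|Q)=S\,\mathbb E[R_T]$.

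Put $Z:=\sum_jn_j\log\frac{n_j}{Nw_j}$. Under $Q$ the counts are multinomial and take at most $(N+1)^{M+1}$ values. By Section 4.3, $\mathbb E_Q[e^Z]\le(N+1)^{M+1}$, and therefore $\mathbb E_P[Z]\le SR+(M+1)\log(N+1)$.

Finally, $Z=\sum_j\big(n_j\log\frac{n_j}{Nw_j}-n_j+Nw_j\big)$. Each summand is non-negative and is at least $n_j\log\frac{n_j}{eNw_j}$. □

### A.2 PROOF OF THEOREM 1

**Step 1: Enforcing the budget.** Modify the algorithm so that it tracks the regret it would have if $\ell=\ell_0$. If the next round would take this above $R$, it plays $p_{\ell_0}$ from then on and reports $\hat D=\infty$. The modified algorithm is valid, and under $\ell_0$ it agrees with the original on $\{R_T\le R\}$. We may thus assume that $R_T\le R$ almost surely under $P_0:=\mathbb P_{\ell_0}$.

**Step 2: Alternatives.** Let $\varepsilon:=a\Psi(T,R)$, where $a\in(0,1)$ will be chosen small. The constants below do not depend on $a$, although the threshold on $T$ may.

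Take a cube on which $p$ is bounded below. Divide it into $M=m^d$ equal cells, with $m:=\lfloor c_1\varepsilon^{-1/(2s)}\rfloor$, and call the rest of $\Theta$ cell $0$. For large $T$ we have $a/T\le\varepsilon\le2aT^{-\alpha}$. Since $2+d/(2s)=2/\alpha$ and $d<2s$, it follows that

$$\log M\asymp\log T,\qquad\varepsilon M=o(1),\qquad\varepsilon^2T^2/M\le Ca,\tag{5}$$

uniformly in $R$.

Let $\phi_1,\dots,\phi_M$ be rescaled translates of one non-zero smooth bump with values in $[0,1]$, each supported inside its own cell. Consider the sparsity levels

$$\pi\in\{2^{-1},\dots,2^{-L}\},\qquad L:=\lfloor\tfrac18\log_2M\rfloor\asymp\log T.$$

For each level, set $h:=\sqrt{\varepsilon/\pi}$ and $\ell_\xi:=\ell_0+h\sum_j\xi_j\phi_j$. The $\xi_j$ are independent, equal to $\pm1$ with probability $\pi/2$ each, and zero otherwise.

Call $\xi$ *typical* if it has between $\pi M/2$ and $2\pi M$ non-zero entries. Since $\pi M\ge M^{7/8}$, this has probability at least $1-\delta/2$ for large $T$.

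For typical $\xi$, the supports being disjoint gives $\|\ell_\xi-\ell_0\|_{H^r}^2\le Cm^{2r}\varepsilon$ for $r=0$ and $r=\lceil s\rceil$. Hölder's inequality in the Fourier domain extends this to $r=s$. Hence $\|\ell_\xi-\ell_0\|_k^2\le Cc_1^{2s}$, and we fix $c_1$ so that $\|\ell_\xi\|_k\le b$.

On each cell with $\xi_j\ne0$, the squared $L^2(p_{\ell_0})$ distance from $\ell_\xi-\ell_0$ to any constant is at least $ch^2/M$. Thus $\operatorname{Var}_{p_{\ell_0}}(\ell_\xi-\ell_0)\ge c\varepsilon$. By Lemma 1, there is $c_2>0$ such that

$$\mathbb H^2(p_{\ell_0},p_{\ell_\xi})\ge4c_2\varepsilon\qquad\text{for typical }\xi.\tag{6}$$

**Step 3: Information at one level.** Number the evaluations $1,\dots,N=ST$. Let $P_\pi$ be the law of the interaction, including the algorithm's randomness, averaged over $\xi$. The supports are disjoint and the $\xi_j$ are independent, so

$$\frac{dP_\pi}{dP_0}=\prod_{j=1}^M\Big(1-\pi+\pi e^{-A^{(j)}/2}\cosh X^{(j)}\Big),$$

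where

$$X^{(j)}:=\frac h{\sigma^2}\sum_i\phi_j(\theta_i)(z_i-\ell_0(\theta_i)),\qquad A^{(j)}:=\frac{h^2}{\sigma^2}\sum_i\phi_j(\theta_i)^2\le\frac{\varepsilon n_j}{\pi\sigma^2}.$$

Under $P_0$, realise the $i$th standardised noise as the increment of a Brownian motion over $[i-1,i]$. The point $\theta_i$ depends only on earlier increments and on independent randomness. Hence $X^{(j)}$ is the terminal value of a stochastic integral with quadratic variation $A^{(j)}$. Lemma 3 gives

$$\mathbb D_{\rm KL}(P_0\|P_\pi)\le C\,\mathbb E_0\sum_{j=1}^M\psi_\pi(n_j),$$

where $\psi_\pi(n):=\pi^2y^2+\pi y^3$ with $y:=\min\{\varepsilon n/\pi,1\}$.

**Step 4: Averaging over levels.** We have $\psi_\pi(n)\le2\min\{\varepsilon^2n^2/\pi,\pi\}$. Summing a geometric series on each side of $\pi=\varepsilon n$ yields

$$\sum_\pi\psi_\pi(n)\le8\varepsilon n.\tag{7}$$

The average $I:=L^{-1}\sum_\pi\mathbb D_{\rm KL}(P_0\|P_\pi)$ therefore satisfies

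$$I\le C\varepsilon T/\log T.\tag{8}$$

For $R<\infty$ we derive a second bound. Put $\overline n:=M^{-1/4}/\varepsilon$. If $n\le\overline n$, then $\varepsilon n\le\pi^2$ at every level, so

$$\psi_\pi(n)\le\varepsilon^2n^2+\varepsilon^3n^3/\pi^2\le2\varepsilon^2n^2.\tag{9}$$

Since $w_j\le C/M$ for $j\ge1$, we can choose $\underline n\asymp T/M$ with $\underline n\ge e^2Nw_j$ for all such $j$. By Equation 5,

$$\overline n/\underline n\asymp M^{3/4}/(\varepsilon T)\ge cM^{1/4}.$$

Writing $R':=SR+(M+1)\log(N+1)$, Lemma 4 gives

$$\mathbb E_0\sum_{j\ge1}n_j\mathbf 1\{n_j>\underline n\}\le R',\qquad\mathbb E_0\sum_{j\ge1}n_j\mathbf 1\{n_j>\overline n\}\le\frac{CR'}{\log T}.$$

Split the cells into those with $n_j\le\underline n$, with $\underline n<n_j\le\overline n$, and with $n_j>\overline n$. Apply Equation 9 to the first two groups and Equation 7 to the third:

$$I\le C\left(\varepsilon^2\underline nN+\varepsilon M^{-1/4}R'+\frac{\varepsilon R'}{L\log T}\right)\le Ca+\frac{C\varepsilon R}{\log^2T}+o(1).\tag{10}$$

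The last step uses Equation 5 and $M^{-1/4}\le C/\log^2T$.

If $(\log T)/T$ is the larger summand of $\Psi$, Equation 8 gives $I\le Ca$. Otherwise $R<\infty$ and $\varepsilon R\le2a\log^2T$, so Equation 10 gives $I\le Ca+o(1)$. Choose $a$ so that $I\le\delta^2/2$ for large $T$. By Pinsker's inequality, some $P_\pi$ is then within $\delta/2$ of $P_0$ in total variation.

**Step 5: From testing to certificates.** Consider the event

$$E:=\{\mathbb D_{\rm KL}(\hat q\|p_{\ell_0})\le\hat D<c_2\varepsilon\}.$$

On $E$, Equation 6 and the triangle inequality give, for every typical $\xi$,

$$\mathbb D_{\rm KL}(\hat q\|p_{\ell_\xi})\ge\mathbb H^2(\hat q,p_{\ell_\xi})>c_2\varepsilon>\hat D.$$

Validity at $\ell_\xi$ implies $\mathbb P_{\ell_\xi}(E)\le\delta$. Hence $P_\pi(E)\le3\delta/2$ and $P_0(E)\le2\delta$. Validity at $\ell_0$ now gives $P_0(\hat D<c_2a\Psi(T,R))\le3\delta$. □

### A.3 PROOF OF THEOREM 2

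Given the anchors, the two walks are independent. After division by $\sigma\sqrt2$, their increments are $\mathcal N(x,1)$, where $x:=(g(\theta)-g(\theta'))/(\sigma\sqrt2)$. The variable $x$ is bounded and symmetric, so $\mathbb P(x\ge0)\ge1/2$ and $\mathbb E[x_+^2]=V/(2\sigma^2)$.

By Lemmas 2 and 1, a trial succeeds with probability

$$\rho=\mathbb E[u_n(x)^2]\asymp V+1/n\asymp D+1/n.$$

Each step uses four evaluations, so the expected cost of a trial is

$$4\sum_{r=0}^{n-1}\mathbb E[u_r(x)^2]\le C\big(nV+\log(en)\big)\le C\rho\,n\log(en).$$

Run the trials without a budget, and let $J$ index the first success. It is geometric with mean $1/\rho$. By Wald's identity, the expected total cost is at most $Cn\log(en)$. This is at most $\delta N/3$ if the constant defining $n$ is small. The budget is therefore exceeded with probability at most $\delta/3$.

A union bound gives $\mathbb P(J<\delta/(3\rho))\le\delta/3$, and Markov's inequality gives $\mathbb P(J>3/(\delta\rho))\le\delta/3$. Outside these three events, the algorithm stops with $1/J\asymp D+(\log N)/N$. A large enough constant in $\hat D=C/J$ completes the proof. □

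### A.4 PROOF OF THEOREM 3

**Small budgets:** Suppose that $R<T^\alpha\log^2T$, so that $\Psi\ge T^{-\alpha}$. We use Equation 4, whose regret is $TD$.

Let $M:=\lceil T^{2d/(4s+d)}\rceil$. For $i\in\mathbb Z^d$, let $\omega_i\le Ce^{-c\|i\|}$ be a positive upper bound for $p$ on $i+[0,1)^d$. On this cube, use the space of Equation 2 with $m=\lfloor M\omega_i^{d/(4s)}\rfloor$. The direct sum $\mathcal V$ of these spaces has dimension at most $CM$. Since $q\le Cp$,

$$\inf_{e\in\mathcal V}\|\ell-e\|_{L^2(q)}^2\le CM^{-2s/d}\sum_i\omega_i^{1/2}\le CT^{-\alpha}.$$

Let $\Pi$ project onto $\{e-\mathbb E_q[e]:e\in\mathcal V+\mathbb Rf\}$, and put $v:=\|\Pi g\|_{L^2(q)}^2$. Then $\mathbb E[U]=v$ and $0\le V-v\le CT^{-\alpha}$.

Since $\mathbb E[y_t^2\mid\theta_t]\le C$, the variance formula for U-statistics gives

$$\operatorname{Var}U\le\frac4T\mathbb E\big[y_1^2(\Pi g)(\theta_1)^2\big]+\frac{2\,\mathbb E[y_1^2y_2^2\Pi(\theta_1,\theta_2)^2]}{T(T-1)}\le C\left(\frac vT+\frac M{T^2}\right).$$

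Here $\sqrt M/T\asymp T^{-\alpha}$. By Chebyshev's inequality, $|U-v|\le v/2+CT^{-\alpha}$ with probability at least $1-\delta$. On this event, Lemma 1 gives $\max\{U,0\}+T^{-\alpha}\asymp D+T^{-\alpha}$, as required.

**Large budgets:** Suppose that $R\ge T^\alpha\log^2T$. By Hölder continuity, we can fix $\lambda$ so that every admissible $\ell$ varies by at most $CT^{-2}$ on each cell of a grid of side $T^{-\lambda}$.

Call a cell $Q$ *light* if $p(Q)<T^{-(\lambda+1)d-2}$. At most $CT^{(\lambda+1)d}$ cells meet the ball of radius $T$, and the prior mass outside this ball is at most $CT^{-2}$. The light cells thus have total mass at most $CT^{-2}$ under $p$, and hence under $q$.

Run Algorithm 1 with failure probability $\delta/2$ and budget $N:=\lfloor\min\{T,cR/\log T\}\rfloor$. If an anchor lies in a light cell, stop and report $\infty$. Otherwise, answer each query by playing $p(\cdot\mid Q)$, where $Q$ is the anchor's cell, and passing on one observed value. Play $q$ in all remaining rounds.

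Each query incurs regret at most $\log(1/p(Q))+2b\le C\log T$. For small $c$, this gives $R_T\le TD+R$.

A simulated answer is within $CT^{-2}$ in total variation of an evaluation at the anchor. There are at most $T$ queries and at most $T$ anchors. The run can therefore be coupled with an exact run of Algorithm 1, except on an event of probability $C/T\le\delta/2$. Finally, $N\to\infty$ uniformly in $R$, and

$$\frac{\log N}{N}\le C\left(\frac{\log T}{T}+\frac{\log^2T}{R}\right)=C\,\Psi(T,R).$$

Theorem 2 completes the proof. □

### A.5 PROOF OF COROLLARY 1

Let $e_1,\dots,e_r$ be an orthonormal basis for the image of $\mathcal F$ in $L^2(p)$. For the first $\lfloor T/2\rfloor$ rounds, play $q_t:=p_{f_t}$ and keep one observation per round. Here $f_1:=0$, and $f_{t+1}$ is $\sum_j\hat c_{t,j}e_j$ clipped to $[-b,b]$, where

$$\hat c_{t,j}:=\frac1t\sum_{i\le t}z_i\,e_j(\theta_i)\frac{p(\theta_i)}{q_i(\theta_i)}.$$

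Each summand has conditional mean $\langle\ell,e_j\rangle_{L^2(p)}$ and conditional second moment at most $(b^2+\sigma^2)e^{2b}$. Clipping does not increase the error. For $\ell\in\mathcal F$ we thus have $\mathbb E\|f_t-\ell\|_{L^2(p)}^2\le C/t$, and Lemma 1 gives $\mathbb E[\mathbb D_{\rm KL}(q_t\|p_\ell)]\le C/t$.

Apply Theorem 3, with $B=b$, to the last estimate during the remaining rounds. The resulting algorithm is valid for every $\|\ell\|_k\le b$. For $\ell\in\mathcal F$, we have $\mathbb E[D]\le C/T$, and the first half has expected regret at most $C\log T$.

By Markov's inequality, with probability at least $1-\delta$ both $D\le C/T$ and the first half's regret is at most $C\log T$. Intersecting with the event of Theorem 3, and using $\Psi(\lceil T/2\rceil,R)\asymp\Psi(T,R)\ge1/T$, proves the claim. □
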